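# Reweighted $l_1$-norm Penalized LMS Has the Best Convergence Exponent among Fixed Weak Penalties for Independent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sparsity penalty makes the least mean square (LMS) algorithm converge fastest. The channel has $N$ taps, of which at most $S$ are nonzero, where $N^{c_0}\le S\le N^{1-c_0}$ for some $c_0>0$. The regressors are independent with i.i.d. sub-Gaussian entries, and the received power is known up to a factor $\Lambda\ge1$. We allow any constant step size and any fixed tap-wise zero-attracting penalty that is weak, meaning that its slope tends to zero in size and total variation. Convergence is required in probability and without overshoot. The best worst-case convergence time in this class is
$$N^{o(1)}\max\Big\{\sqrt N,\ \sqrt{NS}\,(S/N)^{1/(6\Lambda)}\Big\},$$
and the reweighted $l_1$-norm penalized LMS algorithm of Taheri and Vorobyov attains it without modification. In the same class, the $l_1$, separable $l_p$, $l_0$-LMS, SCAD and MCP penalties need $N^{o(1)}\sqrt{NS}$ iterations at their best tuning, which is slower by a power of $N$. Among the weights $(\epsilon+|w|)^{-q}$, only $q=1$ improves on this by a power of $N$. When the second term in the maximum dominates, we also show that the optimal tuning is essentially unique.

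**Keywords:** Channel estimation, Convergence time, Least mean square (LMS), Reweighted $l_1$-norm, Sparsity.

## 1. Introduction

The LMS algorithm [2] estimates a channel impulse response (CIR) of length $N$ with $O(N)$ operations per sample. For white input of unit power its step size must be $O(1/N)$, so it needs on the order of $N$ iterations. If the CIR has only $S$ nonzero taps and their positions are known, the same algorithm needs on the order of $S$ iterations. Sparsity-aware LMS algorithms try to recover part of this gap by adding a penalty that pulls each estimated tap toward zero.

Many penalties have been proposed. The zero-attracting LMS (ZA-LMS) of [3] uses the $l_1$-norm, the RZA-LMS of [3] uses a logarithm, and the $l_0$-LMS of [4] uses a penalty that saturates. Following the reweighting idea of [5], Taheri and Vorobyov [1] weight each tap by the reciprocal of its previous magnitude plus a small constant. They derive an expression for the excess mean square error (MSE), ask up to which sparsity level the penalty helps, and rank several penalties by simulation.

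The analyses of these algorithms work on the time scale of standard LMS. It is shown in [6] that a suitably weighted convex penalty improves on LMS at the same step size. The analysis of $l_0$-LMS in [7] assumes Gaussian tap estimates and arrives at the same step size range as for LMS. An exact high-dimensional limit is derived in [8] for Lipschitz attractors over a number of iterations proportional to $N$. These results do not say how much any penalty can shorten the convergence time, or which penalty does so best.

Streaming algorithms with only a logarithmic dependence on $N$ exist [9, 10], but they use mirror descent or a separate gradient accumulator and are not penalized LMS filters. That shrinkage at every step can keep a true coordinate from entering the support has been noted for hard thresholding in [11].

In this paper we answer both questions up to factors $N^{o(1)}$. The setting is that of independent regressors, a constant step size, a fixed weak tap-wise penalty, and convergence without overshoot. Let $\Lambda$ be the ratio of the largest to the smallest received power that one tuning has to serve, and put
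$$T_*=\max\Big\{\sqrt N,\ \sqrt{NS}\,(S/N)^{1/(6\Lambda)}\Big\}.\tag{1}$$
For $N^{c_0}\le S\le N^{1-c_0}$ we prove the following.

- The algorithm of [1] converges in $T_*\ln^{12}N$ iterations (Theorem 1).
- No penalty in the class, convex or not, is faster by a power of $N$ (Theorem 2).
- A fixed penalty shape whose slope decays faster or slower than $1/|w|$ by a power has best convergence time $N^{o(1)}\sqrt{NS}$, even if the received power is known (Theorem 3).
- When the second term in (1) dominates, the optimal penalty weight is asymptotically $\frac32\mu^2$ times the largest received power, where $\mu$ is the step size (Theorem 4).

We use two classical tools: Lyapunov functions for random walks whose drift is inversely proportional to position [12], and the mean exit time of a one-dimensional diffusion [13]. Polynomial tails, which the logarithmic penalty produces here, are also known to be useful in priors for sparse regression [14].

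Section 2 gives the model and Section 3 the algorithms. Section 4 analyzes the reweighted algorithm, and Section 5 proves the lower bound. Section 6 compares penalties and tunings, and Section 7 concludes.

## 2. System Model and Preliminaries

### 2.1. Standard LMS

Let $\boldsymbol w\in\mathbb R^N$ be the CIR and $\boldsymbol w_k$ its estimate at time $k$, with $\boldsymbol w_0=\boldsymbol w_{-1}=\boldsymbol 0$. The desired response, the error signal and the coefficient error are
$$d_k=\boldsymbol w^T\boldsymbol x_k+n_k,\qquad e_k=d_k-\boldsymbol w_k^T\boldsymbol x_k,\qquad \boldsymbol v_k=\boldsymbol w_k-\boldsymbol w .$$
Standard LMS is $\boldsymbol w_{k+1}=\boldsymbol w_k+\mu e_k\boldsymbol x_k$.

We adopt the usual independence model. The entries $x_{k,i}$ are i.i.d. over $k$ and $i$, with a fixed sub-Gaussian law of mean zero and variance one. Gaussian and $\pm1$ entries are both allowed. The variables $n_k/\sigma_{\rm n}$ are i.i.d. with a fixed law of the same kind, and are independent of the input. Given the past, the excess MSE at time $k$ is $\|\boldsymbol v_k\|^2$. Tap $i$ is *active* if $w_i\neq0$ and *inactive* otherwise.

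### 2.2. Convergence time

Fix $c_0>0$ and a nonempty compact set $\mathcal K\subset(0,\infty)^2$. Let $N\to\infty$ with $N^{c_0}\le S\le N^{1-c_0}$. A *scenario* is a CIR with at most $S$ active taps, together with a noise level, such that $(\|\boldsymbol w\|^2,\sigma_{\rm n}^2)\in\mathcal K$. Its received power is $P=\|\boldsymbol w\|^2+\sigma_{\rm n}^2$. Let $P_-$ and $P_+$ be the smallest and largest values of $P$, and let $\Lambda=P_+/P_-$. At a fixed noise level, $\Lambda=(1+\mathrm{SNR}_{\max})/(1+\mathrm{SNR}_{\min})$.

**Definition.** A filter, which may depend on $N$, $S$ and $\mathcal K$, *converges in time* $T=T(N)$ if for every $\delta>0$
$$\Pr\Big\{\|\boldsymbol v_T\|^2\le\delta\ \text{ and }\ \max_{k\le T}\|\boldsymbol v_k\|^2\le\|\boldsymbol v_0\|^2+\delta\Big\}\to1$$
uniformly over all scenarios.

The second condition excludes overshoot of the learning curve.

Throughout, $L=\ln N$ and $N$ is large. Positive constants $c,C$ do not depend on $N$, $S$ or the scenario. We write $E_k$ for expectation given the data before time $k$, and $\|X\|_{(q)}=(E|X|^q)^{1/q}$. We use Rio's inequality [15]: for martingale differences $D_k$ and $q\ge2$,
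$$\Big\|\sum_k D_k\Big\|_{(q)}^2\le(q-1)\sum_k\|D_k\|_{(q)}^2 .\tag{2}$$
Markov's inequality gives
$$\Pr\{|X|>\exp(20)\,\|X\|_{(L)}\}\le N^{-20}.\tag{3}$$

## 3. Penalized LMS Algorithms

We consider the updates
$$w_{k+1,i}=w_{k,i}+\mu e_kx_{k,i}-\mu\,\lambda(|w_{k',i}|)\,\mathrm{sgn}(w_{k,i}).\tag{4}$$
Here $\mu>0$, the function $\lambda:[0,\infty)\to[0,\infty)$ is the slope of the penalty, and either $k'=k$ or $k'=k-1$. Neither $\mu$ nor $\lambda$ depends on time.

Let $\bar\lambda$ be $\lambda(0)$ plus the total variation of $\lambda$. The penalty is *weak* if $\bar\lambda\to0$ as $N\to\infty$. For a concave penalty this means $\lambda(0)\to0$: the pull in one iteration is small compared with the gradient noise in that iteration. The slope may still be much larger than the typical size $S^{-1/2}$ of an active tap.

The reweighted $l_1$-norm penalized LMS algorithm of [1] is
$$\boldsymbol w_{k+1}=\boldsymbol w_k+\mu e_k\boldsymbol x_k-\rho_{\rm r}\frac{\mathrm{sgn}(\boldsymbol w_k)}{\epsilon_{\rm r}+|\boldsymbol w_{k-1}|},\tag{5}$$
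with component-wise operations. Its penalty is weak when $\rho_{\rm r}/(\mu\epsilon_{\rm r})\to0$. Replacing $\boldsymbol w_{k-1}$ by $\boldsymbol w_k$ gives RZA-LMS. Everything proved below for (5) also holds for RZA-LMS.

In all proofs we rescale the signals so that $P_+=1$ and $P_-=1/\Lambda$, and we take $\bar\lambda\le1$. For a given tap $i$, put
$$u_k=w_{k,i}/\mu,\qquad b_k=\lambda(|w_{k',i}|),\qquad \Delta_k=u_{k+1}-u_k=e_kx_{k,i}-b_k\,\mathrm{sgn}(u_k).$$
We add a tap index to these symbols when several taps are involved. Independence gives
$$E_k\Delta_k=-v_{k,i}-b_k\,\mathrm{sgn}(u_k),\qquad V_k\triangleq E_k\Delta_k^2=\sigma_{\rm n}^2+\|\boldsymbol v_k\|^2+O(v_{k,i}^2+b_k^2),\tag{6}$$
and $V_k\ge\sigma_{\rm n}^2$. If $\|\boldsymbol v_k\|\le2$, then $e_kx_{k,i}$ is a product of two sub-Gaussian variables. Its conditional $q$-th moment norm, and that of $\Delta_k$, is then at most $Cq$.

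Let $0<\mu<1$ and $\chi_n=1-(1-\mu)^n\le\min\{1,\mu n\}$. Iterating (4) from time $l$ to time $k$ gives
$$w_{k,i}=(1-\chi_{k-l})w_{l,i}+\chi_{k-l}w_i+G_{l,k,i}-\mu\sum_{t=l}^{k-1}(1-\mu)^{k-1-t}b_t\,\mathrm{sgn}(u_t),\tag{7}$$
where $G_{l,k,i}=\mu\sum_{t=l}^{k-1}(1-\mu)^{k-1-t}(e_tx_{t,i}+v_{t,i})$.

Put $\nu=C_0L^{3/2}\sqrt\mu$ for a large constant $C_0$. Let $\tau_0$ be the first $k$ such that, for some $i$ and some $l<k$,
$$|e_lx_{l,i}|>C_0L\qquad\text{or}\qquad|G_{l,k,i}|>\nu\sqrt{\chi_{k-l}}.$$
Let $\tau_1$ be the first $k$ with $\|\boldsymbol v_k\|>2$.

**Lemma 1.** *We have $\Pr\{\tau_0\le\min(\tau_1,N^2)\}\le N^{-10}$. If $k<\tau_0$ and $w_i\ge0$, then*
$$-\min\{\nu,\nu^2/w_i\}-\mu\le w_{k,i}\le\chi_kw_i+2\nu,\tag{8}$$
*and the mirror image holds if $w_i\le0$. In particular,*
$$(1-\mu k)|w_i|-2\nu\le|v_{k,i}|\le|w_i|+2\nu.\tag{9}$$

*Proof.* Multiply the $t$-th term of $G_{l,k,i}$ by the indicator of $t<\tau_1$. The terms are martingale differences, so by (2) the sum has $L$-th moment norm at most $CL^{3/2}\sqrt{\mu\chi_{k-l}}$. Apply (3) to these sums and to the products $e_lx_{l,i}$ with $l<\tau_1$. A union bound over $O(N^5)$ events proves the first claim.

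If $w_{k,i}>0$, use (7) with $l$ the last earlier time at which $w_{l,i}\le0$. Only the term $t=l$ of the penalty can push upward, and by at most $\mu\le\nu$. This gives the upper bound in (8). If $w_{k,i}<0$, the same argument gives $w_{k,i}\ge\chi w_i-\nu\sqrt\chi-\mu$ for some $\chi\in[0,1]$, which implies the lower bound. ∎

## 4. Convergence Study of the Reweighted Algorithm

The following picture explains the tuning. Under (5) with $\rho_{\rm r}=\frac32P_+\mu^2$, an inactive tap moves like a random walk with step variance $P$ and drift $3P_+/(2|u|)$ toward zero. Its equilibrium density has a tail $|u|^{-3P_+/P}$. At the highest power this is the heaviest power tail whose variance diverges no faster than logarithmically. At the lowest power the exponent is $3\Lambda$, and it governs how long an active tap takes to get away from zero.

**Theorem 1.** *In the model of Section 2, run (5) with*
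$$\mu=\frac1{L^{11}T_*},\qquad\rho_{\rm r}=\frac32P_+\mu^2,\qquad\epsilon_{\rm r}=\frac{\sqrt{P_+}}{L^7\sqrt N}.$$
*This penalty is weak. In every scenario, with probability at least $1-N^{-8}$,*
$$\|\boldsymbol v_k\|\le\|\boldsymbol w\|+CL^{-4}\quad(k\le N^2),\qquad\|\boldsymbol v_k\|^2\le C/L\quad(L^{12}T_*\le k\le N^2).$$
*In particular, the filter converges in time $L^{12}T_*$.*

This step size exceeds the stability limit of standard LMS by a power of $N$. The guarantee holds with high probability on a finite horizon, and mean square stability is not claimed.

### 4.1. Inactive taps

**Lemma 2.** *Let $\max\{S,\sqrt N\}\le T_0\le\sqrt{NS}$, and put $\mu=L^{-11}/T_0$, $r=L^4T_0/\sqrt N$ and $M=Nr^2L^3$. Suppose that for every tap and every $k<\tau_0$,*
$$\frac{3(1-1/L)}{2(r+|u_k|)}\le b_k\le\frac Cr.\tag{10}$$
*Let $\tau$ be the smaller of $\tau_0$ and the first $k$ at which $\sum_{j\text{ inactive}}(r^2+u_{k,j}^2)>M$. Then $\Pr\{\tau\le N^2\}\le2N^{-10}$, and for $k<\tau$,*
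$$\sum_{j\text{ inactive}}w_{k,j}^2\le L^{-11},\qquad(1-\mu k)\|\boldsymbol w\|-CL^{-4}\le\|\boldsymbol v_k\|\le\|\boldsymbol w\|+CL^{-4}.\tag{11}$$

*Proof.* We have $\mu^2M=L^{-11}$ and $\nu\sqrt S\le CL^{-4}$, so (11) follows from (9). Hence $\tau\le\tau_1$. By (6), $V_k\le1+C/L$ for an inactive tap when $k<\tau$.

*A Lyapunov function.* For $0<\alpha\le0.1$ and $t\ge0$, define
$$\phi_t(u)=\frac{\zeta^{2-\alpha}}{\zeta+t},\qquad\zeta=r^2+u^2.$$
Put $\omega=\zeta/(\zeta+t)$, $p=2-\alpha-\omega$ and $p_2=p(p-1)-\omega(1-\omega)$. Differentiation gives
$$\phi_t'=2up\,\frac{\phi_t}\zeta,\qquad\frac12\phi_t''=\Big(p+2p_2\frac{u^2}\zeta\Big)\frac{\phi_t}\zeta,\qquad|\phi_t'''|\le C\frac{\phi_t}{\zeta^{3/2}}.$$
Since $p\ge1-\alpha$ and $p_2\ge-\alpha-\frac14$, the function $\phi_t$ is convex. Both $u^2/\zeta$ and $|u|/(r+|u|)$ equal $1-O(r/\sqrt\zeta)$. Also $2p_2-2p\le-2p(\alpha+\omega)$. Therefore
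$$\frac12\phi_t''-\frac{3|\phi_t'|}{2(r+|u|)}\le\frac{\phi_t}\zeta\Big(-\frac32(\alpha+\omega)+\frac{Cr}{\sqrt\zeta}\Big).$$

A step $\Delta$ changes $\zeta$ by a factor of at most $(1+|\Delta|/r)^2$ in either direction. The third-order Taylor remainder thus has conditional mean $O(\phi_t/(\zeta r))$. The drift $-v_{k,j}=-\mu u_k$ points toward zero, and $\phi_t-\phi_{t+1}\le\omega\phi_t/\zeta$. By (6) and (10), an inactive tap therefore satisfies, for $k<\tau$,
$$E_k\phi_t(u_{k+1})-\phi_{t+1}(u_k)\le\frac{\phi_t}\zeta\Big(-\frac32\alpha+\frac{C_1}L+\frac{Cr}{\sqrt\zeta}\Big),$$
where $C_1$ does not depend on $\alpha$. Choose $\alpha=2C_1/L$. Since $\phi_t/\zeta\le\zeta/(r^2+t)$ and $Cr\sqrt\zeta-\alpha\zeta=O(Lr^2)$,
$$E_k\phi_t(u_{k+1})-\phi_{t+1}(u_k)\le\frac{CLr^2}{r^2+t}.\tag{12}$$

*Concentration.* Fix $n\le N^2$ and let $F_k=\sum_{j\text{ inactive}}\phi_{n-k}(u_{k,j})$. Then $F_0\le Nr^2$. By (12), the conditional mean increments before time $\min(n,\tau)$ add up to at most $CNr^2L^2=o(M)$.

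Let $D_k=(F_{k+1}-E_kF_{k+1})1_{\{k<\tau\}}$ and $t=n-k-1$. For $k<\tau$ we have $\sum_j\zeta_j\le M$, and (9) gives $\zeta_j\le\zeta_*\triangleq r^2+CL^3/\mu$. The random first-order part of the increment is $e_k\sum_j\phi_t'(u_{k,j})x_{k,j}$, and $|\phi_t'|\le C\omega\sqrt\zeta$. The remainder for tap $j$ is at most $C\omega_j\Delta_{k,j}^2(1+|\Delta_{k,j}|/r)^2$. Hence
$$\|D_k\|_{(L)}\le CL\sqrt M\,\frac{\zeta_*}{\zeta_*+t}+\frac{CL^2M}{r^2+t}.$$
By (2),
$$\Big\|\sum_{k<n}D_k\Big\|_{(L)}\le CL^{3/2}\sqrt{M\zeta_*}+CL^{5/2}M/r=o(M),$$
because $r\ge L^4$ and $\zeta_*/M\le CL^3/\sqrt N$.

By (3), outside an event of probability $N^{-20}$, the inequality $\tau\ge n$ implies $F_n=\sum_j\zeta_j^{1-\alpha}=o(M)$. Then each $\zeta_j\le M^2\le N^4$, so $\zeta_j^\alpha\le C$ and $\sum_j\zeta_j\le M$ at time $n$. A union bound over $n$ and Lemma 1 complete the proof. ∎

### 4.2. Active taps

*Proof of Theorem 1.* Take $T_0=T_*$ in Lemma 2. Then $\epsilon_{\rm r}=\mu r$ and $b_k=\frac32(r+|u_{k-1}|)^{-1}$, so the penalty is weak. Steps before $\tau_0$ are $O(L)$. Thus
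$$b_k=\frac{3(1+O(L^{-3}))}{2(r+|u_k|)},$$
and (10) holds.

Call a tap *large* if $|w_i|\ge(SL)^{-1/2}$. Consider a large tap, with $w_i>0$ without loss of generality. Put $U_1=L^4\sqrt S\ge r$ and $n_1=\lfloor L^{10}T_*\rfloor$, so that $\mu n_1\le1/L$.

*Escape from zero.* For $k<\min(\tau,n_1)$, (8) gives $v_{k,i}\le0$. Equations (6) and (11) give $V_k=P+O(1/L+v_{k,i}^2)$, where $1/\Lambda\le P\le1$. For $0<\alpha\le1$ and $\kappa=3\Lambda+\alpha$, define
$$\psi(x)=2(1+2x)_+^\kappa+\sqrt{1+x^2},\qquad g(u)=r^2\int_0^{u/r}\psi(x)\,dx,\qquad\Gamma(x)=(1+2x_+)^{\kappa-1}.$$
Then $|\psi'|\le C\psi$ and $|\psi'|+|\psi''|+\psi/(1+|x|)\le C\Gamma$.

Expand $E_kg(u_{k+1})$ to third order, with $x=u_k/r$. The terms involving $v_{k,i}$ are $|v_{k,i}|r\psi+O(v_{k,i}^2|\psi'|)$, which is nonnegative. This leaves
$$E_kg(u_{k+1})-g(u_k)\ge\frac P2\psi'(x)-\frac{3\,\mathrm{sgn}(x)}{2(1+|x|)}\psi(x)-\frac{C_2\Gamma(x)}L,\tag{13}$$
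where $C_2$ does not depend on $\alpha$. We bound the first two terms on the right.

- For $x<0$, the first summand of $\psi$ contributes a nonnegative amount. The second contributes at least $-\frac12+\frac3{2\sqrt2}>\frac12$.
- For $x\ge0$, the second summand contributes at least $-\frac32$. The first contributes at least
$$\Gamma\Big(2P\kappa-\frac{3(1+2x)}{1+x}\Big)\ge\Gamma\Big(\frac{2\alpha}\Lambda+\frac3{1+x}\Big)\ge\frac{2\alpha\Gamma}\Lambda+3.$$

With $\alpha=C_2\Lambda/L$, the right side of (13) is at least $\frac14$.

We have $|g(u)|\le Cr^2(1+|u|/r)^{\kappa+1}$ and $(U_1/r)^\alpha\le C$. The largest step taken before $\min(\tau,n_1)$ has $L$-th moment norm $O(L)$, which is negligible compared with $U_1$. Start at any time with $|u_k|<U_1$, and stop when $|u|\ge U_1$ or at $\min(\tau,n_1)$. By optional stopping, the conditional mean duration is at most
$$Cr^2(U_1/r)^{3\Lambda+1}=CL^8S\big(\sqrt{NS}/T_*\big)^{3\Lambda-1}\le CL^8S\,(N/S)^{\frac12-\frac1{6\Lambda}}\le CL^8T_*.$$
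Apply Markov's inequality on $O(L)$ consecutive intervals of twice this length. Their total length is less than $n_1$. Outside an event of probability $N^{-10}$, either $\tau\le n_1$ or $|u_l|\ge U_1$ for some $l\le n_1$.

From now on assume that $\tau>N^2$ and that every large tap has reached this level. This has probability at least $1-N^{-8}$. For a large tap,
$$\nu^2/w_i\le C\mu L^{7/2}\sqrt S\le\mu U_1/4.$$
So (8) rules out $u_l\le-U_1$, and therefore $u_l\ge U_1$.

*No return.* Suppose that $u_t\ge U_1/2$ for $l\le t<k$. Then $b_t\le4/U_1\le w_i/2$. Also $\mu U_1\le w_i/4$. With $\chi=\chi_{k-l}$, (7) gives
$$w_{k,i}\ge\mu U_1+\chi w_i/4-\nu\sqrt\chi\ge\mu U_1-\nu^2/w_i\ge\mu U_1/2.$$
By induction, $u_k\ge U_1/2$ for $l\le k\le N^2$.

*Final error.* For $k\ge L/\mu=L^{12}T_*$, (7) now gives $|v_{k,i}|\le C/N+\nu+4/U_1$. The large taps thus contribute $O(L^{-8})$ to $\|\boldsymbol v_k\|^2$. By (9), the other active taps contribute at most $S((SL)^{-1/2}+2\nu)^2=O(1/L)$. The remaining claims are in (11). ∎

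## 5. Convergence Study for an Arbitrary Weak Penalty

**Theorem 2.** *In the model of Section 2, if a filter (4) with a weak penalty converges in time $T$, then $T\ge N^{-o(1)}T_*$.*

The penalty enters the proof through
$$\Phi(y)=2\int_0^y\lambda(\mu z)\,dz,\qquad J_P(y)=y\int_0^y\exp\Big(\frac{\Phi(y)-\Phi(z)}P\Big)dz.$$
The quantity $J_P(y)$ plays the role of the time that a tap needs to reach the level $|u|=y$ at received power $P$. Since $\Phi$ is nondecreasing and $\Phi(1)\le2$,
$$J_P(y)\ge y^2,\qquad J_P(y)\ge\exp\big((\Phi(y)-2)/P\big)\qquad(y\ge1).\tag{14}$$

### 5.1. Three necessary conditions

**Lemma 3.** *Suppose that a filter (4) with a weak penalty converges in time $T\le N$. Put $Y=L^{-3}\mu^{-1/2}$ and $U=\min\{S,\lfloor Y^2\rfloor\}^{1/2}$. Then, for $P\in\{P_-,P_+\}$:*

*(a) $1/(2T)\le\mu\le C/\sqrt N$;*

*(b) $J_P(U)\le N^{o(1)}T$;*

*(c) $J_P(y)\ge N^{1-o(1)}\mu^2y^4$, uniformly for $1\le y\le Y$.*

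Condition (b) says that active taps must be able to leave zero. Condition (c) says that inactive taps must not do so too often.

*Proof of (a).* We have $\boldsymbol w_1=\mu d_0\boldsymbol x_0$. By the Paley–Zygmund inequality, $|d_0|\ge c$ with probability at least $c$. Also $\|\boldsymbol x_0\|^2\ge N/2$ with probability tending to one. The absence of overshoot thus gives $\mu\le C/\sqrt N$. In particular, $U\ge N^c$.

For the rest of the proof, take a scenario of power $P$ whose CIR has $U^2$ active taps, all equal to $\|\boldsymbol w\|/U$. Choose $\delta_N\to0$ so slowly that the definition of convergence holds with $\delta=\delta_N$. Let $\tau$ now be the smaller of $\tau_0$ and the first $k$ with $\|\boldsymbol v_k\|^2>\|\boldsymbol w\|^2+\delta_N$. By Lemma 1, $\Pr\{\tau>T\}\to1$.

Since $\nu U\le CL^{-3/2}$, (9) gives
$$\|\boldsymbol v_k\|\ge(1-\mu k)\|\boldsymbol w\|-CL^{-3/2}\qquad(k<\tau).\tag{15}$$
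Taking $k=T$ shows that $\mu T\ge1/2$.

*Test functions for (b) and (c).* We first smooth the slope, which also absorbs the delay. Let
$$\eta=\max\{\bar\lambda,\delta_N,1/L\}^{1/2},\qquad b(z)=\lambda(\mu z),\qquad m=2C_0L.$$
Then $\eta\to0$, and $m$ bounds the steps completed before $\tau_0$. For a number $a\in[1/N,\eta^2]$, define
$$b^+(z)=\sup_{z'\ge0}\,(b(z')+a)\exp\big(-\eta(|z-z'|-m)_+\big),$$
$$b^-(z)=\inf_{z'\ge0}\,(b(z')+a)\exp\big(\eta(|z-z'|-m)_+\big).$$
Both functions take values in $[a,2\eta^2]$, and their logarithms are $\eta$-Lipschitz. For $k<\tau$,
$$b^-(|u_k|)\le b_k+a\le b^+(|u_k|).\tag{16}$$

Any two values of $b+a$ differ by a factor of at most $N$. So $b^\pm(z)$ lies between the infimum and the supremum of $b+a$ over the points within distance $m+L/\eta$ of $z$. Integrating the variation of $b$ over these windows gives
$$\int_0^\infty|b^\pm-b-a|\,dz\le C(m+L/\eta)\bar\lambda=o(L).\tag{17}$$

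Let $B$ be $b^+$ or $b^-$. Let $\beta$ be a Lipschitz function with $|\beta|\le CB$ and $|\beta'|\le C\eta B$. Define an even function $H\ge0$ by $H(0)=0$ and
$$H'(z)=\frac2P\int_0^z\exp\Big(\frac2P\int_{z'}^z\beta\Big)dz'\qquad(z\ge0).\tag{18}$$
Then $\frac P2H''=1+\beta|H'|$, where $B$ and $\beta$ are always evaluated at $|u|$. Put $\Omega=1+B|H'|$. Differentiation gives, almost everywhere,
$$|H''|\le C\Omega,\qquad|H'''|+|\Omega'|\le C\eta\,\Omega.$$
In particular, $\Omega(u+\Delta)\le\Omega(u)\exp(C\eta|\Delta|)$. The steps are sub-exponential, so Taylor's formula yields, for $k<\tau$,
$$E_kH(u_{k+1})-H(u_k)=\frac{V_k}P(1+\beta|H'|)+(w_i-\mu u_k)H'-b_k|H'|+O(\eta\Omega).\tag{19}$$

*Proof of (b).* For an active tap, take
$$a=w_i=\|\boldsymbol w\|/U,\qquad B=b^-,\qquad\beta=(1-\sqrt\eta)B-2aP/\sigma_{\rm n}^2.$$
By (6) and (9), $\sigma_{\rm n}^2\le V_k\le(1+C\eta)P$ for $k<\tau$. By (16), the two drift terms in (19) add up to at most $(2a-B)|H'|$. The right side of (19) is therefore at most
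$$1+C\eta+(C\eta-\sqrt\eta)B|H'|\le2.$$
Hence $EH(u_{\min(T,\tau)})\le2T$.

The fraction of active taps with $|w_{T,i}|<a/2$ is at most $4\|\boldsymbol v_T\|^2/\|\boldsymbol w\|^2$. So for some active tap, with probability at least $1/2$, we have $\tau>T$ and $|u_T|\ge a/(2\mu)\ge2U$. It follows that $H(2U)\le4T$.

For $z'\le U\le z\le2U$, (17) and $aU\le1$ give
$$2\int_{z'}^z\beta\ge(1-\sqrt\eta)(\Phi(U)-\Phi(z'))-o(L).$$
Integrating (18) over $[U,2U]$, we obtain $J_{P/(1-\sqrt\eta)}(U)\le N^{o(1)}T$. By (14) this forces $\Phi(U)=O(L)$. Removing the factor $1-\sqrt\eta$ therefore costs only $N^{o(1)}$, which proves (b).

*Proof of (c).* For $y<L^2$, the claim follows from (a) and (14). Let $L^2\le y\le Y$, and take
$$a=2/y,\qquad B=b^+,\qquad\beta=(1+\sqrt\eta)B,\qquad f=H+y^2/2,\qquad n=\lceil y^2L^2\rceil.$$
Then $\mu n\le2L^{-4}$, so $n<T$.

Since $\mu^2y^4\le1$, we may assume $J_P(y)\le N$. Then $\Phi(y)=O(L)$ by (14), and (17) and (18) give
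$$yH'(y)\le N^{o(1)}J_P(y).\tag{20}$$
We may therefore also assume $yH'(y)\le N$.

The function $H$ is convex and $H(u)\ge u^2/P$, so $f(y)\le CyH'(y)$. Integrating the equation for $H''$ gives $|H'(u)|\le C(|u|+\eta^2H(u))$. Also $|u|\le Cf/y\le C\eta^2f$. Hence
$$|f'|\le C\eta^2f,\qquad\Omega\le C\eta^2f.\tag{21}$$

Consider an inactive tap with $|u_k|<y$, at a time $k<\min(\tau,n)$. By (6) and (15), $V_k\ge(1-C\eta)P$. By (16) and $\mu y\le1/y$, the two drift terms in (19) add up to at least $(1/y-B)|H'|$. Convexity gives $f/y^2\le\frac12+|H'|/y$. Thus
$$E_kf(u_{k+1})\ge(1+y^{-2})f(u_k)+\tfrac12\sqrt\eta\,\Omega(u_k).\tag{22}$$

We now sum over the inactive taps. Let $t_j$ be the first time at which $|u_{k,j}|\ge y$, and put
$$X_{k,j}=(1+y^{-2})^{-\min(k,t_j)}f(u_{\min(k,t_j),j}),$$
$$\Sigma_k=\sum_jX_{k,j},\qquad Q_k=(1+y^{-2})^{-k}\sum_{j:\,t_j>k}\Omega(u_{k,j}).$$
Then $\Sigma_0\ge Ny^2/4$. We claim that $1/\Sigma_k$ is a supermartingale as long as $k<\min(\tau,n)$ and $\Sigma_k\ge\Sigma_0/4$. All moments in the proof of this claim are conditional on the past.

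Write $I=\Sigma_{k+1}-\Sigma_k$. By (22), $E_kI\ge\sqrt\eta\,Q_k/4$. By Taylor's formula,
$$I=(1+y^{-2})^{-k-1}e_k\sum_{j:\,t_j>k}f'(u_{k,j})x_{k,j}+I',\qquad\|I'\|_{(4)}\le CQ_k.$$
Here $I'$ collects the penalty terms $b_k|f'|$, the discount terms $f/y^2$ and the second-order remainders, each of which has norm $O(\Omega)$.

Since $B\ge1/y$, we have $f'^2\le yH'(y)\Omega\le N\Omega$ on $(-y,y)$. Moreover $N\le C\Sigma_k/y^2\le C\eta^2\Sigma_k$, and $Q_k\le C\eta^2\Sigma_k$ by (21). Therefore
$$\|I\|_{(4)}^2\le C(NQ_k+Q_k^2)\le C\eta^2Q_k\Sigma_k.$$
By convexity of $1/x$ and (21),
$$\frac{\Sigma_k}{\Sigma_{k+1}}\le\sum_j\frac{X_{k,j}}{\Sigma_k}\cdot\frac{X_{k,j}}{X_{k+1,j}}\le2\sum_j\frac{X_{k,j}}{\Sigma_k}\exp(C\eta^2|\Delta_{k,j}|),$$
and the right side has a bounded second moment. The Cauchy–Schwarz inequality now gives
$$E_k\frac1{\Sigma_{k+1}}-\frac1{\Sigma_k}=\frac1{\Sigma_k^2}\Big(-E_kI+E_k\frac{I^2}{\Sigma_{k+1}}\Big)\le\frac{Q_k}{\Sigma_k^2}\Big(-\frac{\sqrt\eta}4+C\eta^2\Big)\le0.$$
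This proves the claim.

By the maximal inequality, with probability at least $3/4-o(1)$ we have both $\tau>T$ and $\Sigma_n\ge\Sigma_0/4$. Fix such an outcome. The taps with $t_j>n$ contribute at most $CN^2\exp(-L^2/2)=o(1)$ to $\Sigma_n$. By (21), each other tap contributes at most $f(y+m)\le N^{o(1)}f(y)$. So at least $N^{1-o(1)}y^2/f(y)$ taps have $t_j\le n$.

Suppose that such a tap reaches $+y$, the other sign being symmetric. Let $l$ be the last earlier time with $u_{l,j}\le y/2$. Then (7) gives $y/2\le C_0L^{3/2}\sqrt{t_j-l}+1$. The tap thus spends at least $cy^2/L^3$ iterations above $y/2$. Consequently,
$$Cn\ge\sum_{k\le n}\|\boldsymbol w_k\|^2\ge\frac{N^{1-o(1)}y^2}{f(y)}\cdot\frac{c\mu^2y^4}{L^3}.$$
Hence $f(y)\ge N^{1-o(1)}\mu^2y^4$. With $f(y)\le CyH'(y)$ and (20), this proves (c). ∎

### 5.2. The lower bound

*Proof of Theorem 2.* Passing to a subsequence, we may assume $T\le N$. By Lemma 3(a), $T\ge c\sqrt N$. If $U<\sqrt S$, then $U\ge Y/2$, and (b) and (c) at $y=U$ give $T\ge N^{1-o(1)}$. So let $U=\sqrt S$.

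By (a) and (c), there is a number $R\ge1$ with $R=N^{o(1)}/(\mu\sqrt N)$ such that
$$J_1(y)\ge y^4/R^2\quad(1\le y\le Y),\qquad T\ge N^{-o(1)}\sqrt{NS}\,\frac RU.\tag{23}$$
If $R\ge U$, we are done. Otherwise put $Z(y)=\int_0^y\exp(-\Phi(z))\,dz$, so that $J_1(y)=yZ(y)/Z'(y)$. The first inequality in (23) says that $Z'/Z\le R^2/y^3$. Integrating this from $R$ to $U$, and then using it at $y=U$, gives
$$Z(U)\le2Z(R)\le2R,\qquad\exp\Phi(U)\ge\frac{U^3}{2R^2Z(R)}.\tag{24}$$

This is the barrier that the highest received power imposes. We now evaluate it at the lowest power. By Jensen's inequality,
$$\int_0^R\exp(-\Lambda\Phi(z))\,dz\ge R\,(Z(R)/R)^\Lambda.$$
In the product with (24), the unknown quantity $Z(R)$ cancels, and (b) gives
$$N^{o(1)}T\ge J_{1/\Lambda}(U)\ge U\Big(\frac{U^3}{2R^2Z(R)}\Big)^\Lambda R\Big(\frac{Z(R)}R\Big)^\Lambda=2^{-\Lambda}S\Big(\frac UR\Big)^{3\Lambda-1}.\tag{25}$$
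Raise the second inequality in (23) to the power $3\Lambda-1$ and multiply by (25). The result is
$$T^{3\Lambda}\ge N^{-o(1)}S\,(NS)^{(3\Lambda-1)/2},$$
that is, $T\ge N^{-o(1)}\sqrt{NS}\,(S/N)^{1/(6\Lambda)}$. ∎

## 6. Comparison of Penalties and Tunings

### 6.1. Other penalty shapes

In practice one fixes a shape $h$ and tunes $\mu$, $\gamma$ and $\epsilon$ in $\lambda(t)=\gamma h(t/\epsilon)$. Let $h\ge0$ be nonincreasing and continuous at zero, with $h(0)=1$. The penalty is weak when $\gamma\to0$. Algorithm (5) has $h(x)=1/(1+x)$. We distinguish two other kinds of shape.

- The shape is *slow* if, for some $q<1$ and $c>0$, we have $h(tx)\ge ct^{-q}h(x)$ for all $t\ge1$ and $x\ge0$. Examples are ZA-LMS, with $h=1$, and the separable $l_p$ attractor $h(x)=1/(1+x^{1-p})$ with $0<p<1$.
- The shape is *fast* if $h(x)\le Cx^{-q}$ for some $q>1$. Examples are the $l_0$-LMS attractors $\exp(-x)$ and $(1-x)_+$, the capped $l_1$ penalty, the smoothly clipped absolute deviation (SCAD) [16], and the minimax concave penalty (MCP) [17].

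The shape $(1+x)^{-q}$ with $q\ge0$ is slow or fast unless $q=1$. The $l_p$ algorithm simulated in [1] contains a further factor $\|\boldsymbol w_k\|_p^{1-p}$. It is not of the form (4) and is not covered.

**Theorem 3.** *In the model of Section 2, let $h$ be slow or fast, and let $\Lambda\ge1$. Some tuning with $\gamma\to0$ converges in time $L^{12}\sqrt{NS}$. Every tuning with $\gamma\to0$ that converges in time $T$ has $T\ge N^{-o(1)}\sqrt{NS}$.*

*Proof.* For the first claim, take $T_0=\sqrt{NS}$ in Lemma 2, so that $r=L^4\sqrt S$. Let $\gamma=3/r$, and let $\epsilon$ be a constant with $h(2/\epsilon)\ge1/2$. By (8), all tap estimates are at most 2 in magnitude before $\tau_0$, so (10) holds. For $k<\tau$, (7) gives $|v_{k,i}|\le(1-\mu)^k|w_i|+\nu+\gamma$. Since $S(\nu+\gamma)^2\to0$, this and (11) prove convergence in time $L/\mu$.

For the second claim, suppose that $T\le N^{-c}\sqrt{NS}$ along a subsequence. In the proof of Theorem 2 we then have $U=\sqrt S$ and $U/R\ge N^{c/2}$. By (24), $4R\exp(-\Phi(4R))\le Z(4R)\le2R$. Together with Lemma 3(b) and (14), this gives
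$$\Phi(4R)\ge\ln2,\qquad\Phi(U)\le CL.\tag{26}$$
Put $y_0=\epsilon/\mu$, so that $\Phi(y)=2\gamma y_0\int_0^{y/y_0}h$. For every shape, $c\min(x,1)\le\int_0^xh\le x$. So (26) gives $\min(U,y_0)\le CLR$, and hence
$$y_0\le CLR.\tag{27}$$

If $h$ is slow, then $\Phi(U)\ge c\,(U/4R)^{1-q}\Phi(4R)$, which contradicts (26).

If $h$ is fast, then (26) and (27) give
$$\Phi(\infty)-\Phi(U)\le C\Phi(U)(y_0/U)^{q-1}\to0.$$
Therefore $J_1(Y)\le CY(J_1(U)/U+Y)$. Using Lemma 3 and $Y^2\le2T$, we obtain
$$N^{1-o(1)}\le T^{3/2}/\sqrt S+T\le2N^{1-c},$$
which is again a contradiction. ∎

The two kinds of shape fail for opposite reasons. A slow penalty that is strong enough to hold the inactive taps also traps the active ones. A fast penalty that releases the active taps lets too many inactive ones wander freely.

### 6.2. Uniqueness of the tuning

**Theorem 4.** *In the model of Section 2, suppose that the second term attains the maximum in (1). If (5) has a weak penalty and converges in time $N^{o(1)}T_*$, then*
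$$\mu=\frac{N^{o(1)}}{T_*},\qquad\epsilon_{\rm r}=N^{-1/2+o(1)},\qquad\rho_{\rm r}=\Big(\frac32+o(1)\Big)P_+\mu^2.$$

*Proof.* Inequalities (23) and (25) force $U/R=N^{o(1)}(N/S)^{1/(6\Lambda)}$, which gives the value of $\mu$. Put $\kappa=2\rho_{\rm r}/\mu^2$ and $y_0=\epsilon_{\rm r}/\mu$, so that $\Phi(y)=\kappa\ln(1+y/y_0)$.

The derivation of (26) and (27) applies to every shape, and these bounds show that $\kappa\le C$. If $\kappa\le1/2$, then $J_1(Y)\le4Y^2$, contrary to Lemma 3(c). So $\kappa>1/2$. The weakness condition $\kappa/(2y_0)\to0$ then gives $y_0\ge1$. Direct integration now yields, for $y_0\le y\le Y$,
$$J_P(y)=N^{o(1)}y^2(y/y_0)^{(\kappa/P-1)_+}.$$

Pass to a subsequence along which $\kappa$ converges, and denote the limit by $\kappa$ as well. We may also assume that $\log_N(U/R)$, $\log_N(Y/R)$ and $\log_N(R/y_0)$ converge, to $A$, $A'$ and $z$. Then $A'>A>0$, because $T_*/S\ge(N/S)^{1/3}$. Also $z\ge0$ by (27). Lemma 3(c) at $P=1$ and $y=Y$, and Lemma 3(b) at $P=1/\Lambda$, give
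$$(\kappa-1)(A'+z)\ge2A',\qquad(\Lambda\kappa-1)(A+z)\le(3\Lambda-1)A.$$
If $z>0$, the first inequality implies $(\kappa-1)(A+z)>2A$. Then
$$(\Lambda\kappa-1)(A+z)=\Lambda(\kappa-1)(A+z)+(\Lambda-1)(A+z)>(3\Lambda-1)A,$$
which contradicts the second. So $z=0$, and the two inequalities give $\kappa=3$. Finally, $\epsilon_{\rm r}=\mu y_0=N^{o(1)}\mu R=N^{-1/2+o(1)}$. ∎

*Example 1:* Let $S=\lfloor\sqrt N\rfloor$. The best convergence time with a weak penalty is $N^{t+o(1)}$, with $t$ as follows.

| Penalty | $\Lambda=1$ | $\Lambda=2$ | General $\Lambda$ |
|---|---|---|---|
| $l_1$, separable $l_p$, $l_0$-LMS, SCAD, MCP | $3/4$ | $3/4$ | $3/4$ |
| Reweighted $l_1$ | $2/3$ | $17/24$ | $3/4-1/(12\Lambda)$ |
| Best possible | $2/3$ | $17/24$ | $3/4-1/(12\Lambda)$ |

The theorems also give the maximum sparsity level for a budget of $N^t$ iterations, where $1/2<t<1$. Put $\theta=\frac12-\frac1{6\Lambda}$. The threshold value of $\log_NS$ is $(t-\theta)/(1-\theta)$, both for the reweighted algorithm and for the whole class. For every slow or fast shape it has the smaller value $2t-1$.

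## 7. Conclusions

We have found the best convergence exponent of LMS with a constant step size and a fixed weak tap-wise penalty, for independent regressors and convergence without overshoot. The exponent depends continuously on the range of received powers that one tuning must serve. The reweighted $l_1$-norm penalty attains it. Slow and fast shapes lose the factor $\min\{\sqrt S,(N/S)^{1/(6\Lambda)}\}$, up to $N^{o(1)}$. This advantage is largest when the received power is known and shrinks as $\Lambda$ grows.

The results are asymptotic. The logarithmic factors have not been optimized, and the theorems do not rank the algorithms for short filters. They do not cover steep attractors, time-varying parameters or tap-dependent step sizes. Whether the same exponents hold for the dependent regressors of a tapped delay line is not settled here.
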